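\documentclass[aps,pra,onecolumn,11pt,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Universal Experimental Designs for Sparse Quantum Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An ancilla-free stabilizer experiment reveals only the syndrome distribution of a Pauli channel, so several different experiments are needed to learn its error rates.
We ask how long a fixed list of such experiments must be to determine \emph{every} $s$-sparse Pauli channel on $n$ qubits.
For $s\le4^{\delta n}$ with fixed $\delta<1/2$, we show that $(\log s)^{O(1)}$ experiments suffice, and that the channel can be recovered from noisy data in polynomial time.
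For $s=4^{\delta n}$ with $1/2<\delta<1$, the number required is $2^{(2\delta-1)n+o(n)}$.
When $n\ge20s\log_2(2s)$ it is $2\log_2s+O(1)$.
Once $n$ exceeds a large constant times $\log^4s$, we can use $O(\log^2s)$ experiments whose bases are each prepared by two layers of CNOT gates, not restricted to neighboring qubits.
One layer of two-qubit gates admits no polylogarithmic bound in that range, and constant-depth nearest-neighbor circuits on a ring require $\Omega(\sqrt s)$ experiments.
\end{abstract}

\maketitle

\section{Introduction}

Pauli channels are the standard description of noise in quantum error correction, and randomized compiling brings the noise of a real device close to this form~\cite{WE}.
Their error rates can be learned from stabilizer experiments, in which one prepares a stabilizer state, lets the noise act, and measures in the same basis~\cite{FW}.
A general channel on $n$ qubits has $4^n$ error rates, and learning it without ancillas takes exponential resources~\cite{CZSJ,COZHJ}.
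In a good device, however, only a small fraction of these rates should matter.

Harper, Yu and Flammia~\cite{HYF} exploited this by viewing a stabilizer group as a hash function that sorts Pauli errors into $2^n$ bins.
If only $s$ error rates are nonzero, many of them sit alone in a bin, and a peeling decoder can identify and remove them one at a time.
Their protocol uses as few as $2(2n+1)$ distinct experiments.
Its guarantee covers $s=4^{\delta n}$ for $\delta<1/2$, under the assumption that the support of the channel is uniformly random.
They point out that this assumption is unphysical.
They also found that bases prepared by one layer of two-qubit gates work well on device data, and asked whether shallow circuits can handle arbitrary sparse channels.

Their accounting in terms of distinct experiments suggests a basic question.
\emph{How many stabilizer experiments must be fixed in advance to determine every $s$-sparse channel?}
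Such a list can be compiled once and reused indefinitely.
It stays valid when the noise depends on the list, as happens when a device is repeatedly recalibrated against the same experiments.
With a list that fails for some sparse channels, calibration could improve the observed statistics while moving errors to where they are misidentified.

\subsection{Main Results}

We show that a number of experiments polylogarithmic in $s$ suffices throughout the regime $\delta<1/2$, with no assumption on the support.
The best bound that we can extract from earlier work is roughly $\sqrt s\,n^{O(1)}$.
The value $\delta=1/2$ is a sharp threshold: above it the number of experiments is exponential in $n$, and we determine the exponent.
For very sparse channels we find the number to within an additive constant, namely $2\log_2s+O(1)$.
These statements form Theorem~\ref{thm:count}.
The main tool is a way to turn linear hash functions into \emph{commuting} Pauli measurements with only a polynomial increase in their number.

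We then determine the circuit depth at which a polylogarithmic list becomes possible (Theorem~\ref{thm:depth}).
If $n$ is at least a constant times $\log^4s$, then $O(\log^2s)$ experiments with two layers of CNOT gates suffice.
This number does not depend on $n$.
One layer is not enough, even if each experiment pairs up the qubits differently.
For example, at $s=2^{n^{1/5}}$ two layers need $O(n^{2/5})$ experiments, while one layer needs $2^{\Omega(n^{1/5}/\log n)}$.

The general polylogarithmic designs and the two-layer designs tolerate noise in the data and channels that are only approximately sparse.
After adding two product-basis experiments, a linear program over $s^2$ candidate errors recovers the channel in the $1$-norm (Theorem~\ref{thm:recovery}).
These two constructions have large constants, and we do not claim that they are practical on present devices.

We fix notation and discuss related work in \S\ref{sec:prelim}, and explain the constructions informally in \S\ref{sec:overview}.
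The theorems are stated in \S\ref{sec:guarantee}.
We give the constructions in \S\ref{sec:designs} and the obstructions in \S\ref{sec:lower}.
The proofs are completed in \S\ref{sec:proof} and \S\ref{sec:tail}, and \S\ref{sec:conclusion} lists open questions.

\section{Notation and Background}\label{sec:prelim}

Logarithms are to base two, and $[N]=\{0,\dots,N-1\}$.
We identify Paulis modulo phase with vectors $a=(a_x,a_z)$ in $V=\F^{2n}$, and call $a_x$ and $a_z$ the $X$ part and the $Z$ part.
Two Paulis commute when $\ip ab=a_x\cdot b_z+a_z\cdot b_x$ vanishes, and $\perp$ refers to this form.
Linear maps preserving the form are \emph{symplectic}; they are the maps induced by Clifford circuits.
For a set $B$ of qubits, $V_B$ is the space of Paulis supported on $B$.

A Pauli channel $\rho\mapsto\sum_ap_aP_a\rho P_a$ is described by a probability distribution $p$ on $V$.
Its eigenvalues are $\lambda_u=\sum_a(-1)^{\ip ua}p_a$.
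We write $\tau_s(p)$ for the total probability outside the $s$ largest error rates, so $p$ is $s$-sparse when $\tau_s(p)=0$.
The cosets of a subspace $K\subseteq V$ are its \emph{bins}, and $\pi_Kp$ is the vector of sums of $p$ over the bins.
By the Walsh-Hadamard transform, knowing $\pi_Kp$ is the same as knowing $\lambda_u$ for all $u\in K^\perp$.

An \emph{experiment} is a stabilizer group with $n$ independent generators, that is, a subspace $L=L^\perp$.
Preparing a joint eigenstate, applying the channel and measuring the generators produces a sample from $\pi_Lp$.
The longer benchmarking sequences of Refs.~\cite{FW,HYF} probe powers of the same eigenvalues.
Our lower bounds therefore apply to those sequences too, with any number of shots.
An experiment has \emph{depth} $d$ if its basis is obtained from the computational basis by $d$ layers of disjoint two-qubit Clifford gates, with single-qubit Cliffords allowed freely.

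\begin{definition}
A \emph{design} is a list of $k$ experiments $L_i$, and we write $\pi_i=\pi_{L_i}$.
It is \emph{$s$-universal} if the data $(\pi_ip)_i$ differ for any two distinct $s$-sparse channels.
The least size of an $s$-universal design is $k^*(n,s)$.
A design is \emph{$s$-robust} if every set $A\subseteq V$ with $|A|\le2s$ meets at least $\frac{15}{16}|A|$ bins of $L_i$, on average over $i$.
\end{definition}

In an $s$-robust design, every nonempty set of at most $2s$ Paulis has a member that is alone in its bin in some experiment.
The peeling process of Ref.~\cite{HYF} thus never runs out of singleton bins, whatever the support.
Applying the same observation to the support of $p-p'$ shows that an $s$-robust design is $s$-universal.

A complete set of $2^n+1$ mutually unbiased stabilizer bases~\cite{WF} covers $V$ and determines every Pauli channel~\cite{FW}.
Flammia and O'Donnell~\cite{FO} estimate the large error rates of any channel with product bases, drawing a fresh basis for every shot.
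Their guarantee holds with high probability for each fixed channel.
This is a different requirement from universality, and our lower bounds are stated only for universal designs.

The closest earlier work is the deterministic sparse Walsh-Hadamard transform of Cheraghchi and Indyk~\cite{CI}.
It uses the following linear form, due to Cheraghchi, of the lossless condenser of Guruswami, Umans and Vadhan~\cite{GUV}.

\begin{lemma}[{\cite[Lemma 8 and Theorem 12]{CI}}]\label{lem:guv}
Fix $\alpha,\eta>0$.
For $1\le\kappa\le N$ there are $D=N^{O(1)}$ linear maps $h_y:\F^N\to\F^m$, computable in time $N^{O(1)}$, with $m\le(1+\alpha)\kappa+\log D$, such that $\frac1D\sum_y|h_y(A)|\ge(1-\eta)|A|$ whenever $|A|\le2^\kappa$.
\end{lemma}

The rows of $h_y$, read as Pauli operators, need not commute.
Covering their span by stabilizer groups can take $2^{\lfloor m/2\rfloor}+1$ experiments, so this lemma by itself gives $k^*(n,s)\le s^{(1+\alpha)/2}n^{O(1)}$.
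Removing this cost of noncommutativity is our main task.

There is also an analogous problem in the real plane, where $O(\log s\log\log s)$ suitable projections determine every set of $s$ points~\cite{MPS}.
Hair and Sahai extended that argument to fixed dimension over very large prime fields~\cite{HS}.
Brakensiek, Chen, Dhar and Zhang~\cite{BCDZ} studied the related problem of list recovery using the following inequality.
Our upper bound for very sparse channels is their method applied to random stabilizer groups.

\begin{lemma}[{Discrete Brascamp--Lieb inequality \cite{CDKSY}, \cite[Theorem 1.8]{BCDZ}}]\label{lem:bl}
Let $\phi_i$ be linear maps on a finite vector space $V_0$, and let $\theta>0$.
If $\sum_i\dim\phi_i(U)\ge\theta\dim U$ for every subspace $U\subseteq V_0$, then $\sum_iH(\phi_i(Y))\ge\theta H(Y)$ for every random variable $Y$ on $V_0$, where $H$ is the Shannon entropy.
\end{lemma}

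\section{Design Overview}\label{sec:overview}

Two errors share a bin of $L$ exactly when their difference lies in $L$.
A random $L$ is unlikely to contain any given difference, but there are roughly $4^{ns}$ supports and only $2^{O(n^2)}$ stabilizer groups.
For $s$ much larger than $n$, a direct union bound over supports cannot give a short list.
We use structured groups instead.
The two-layer design is built in three steps.

\paragraph*{Step 1---Shifting.}
We divide the qubits into six registers and slide the registers against one another, by different amounts in each experiment.
Each aligned block of six qubits is measured in a basis whose nontrivial $X$-type and $Z$-type stabilizers have weight at least three.
If two errors share a bin, then in three of the registers their first disagreements are aligned.

\paragraph*{Step 2---Charging.}
Reading a register bit by bit sorts the support into a binary tree.
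An error can enter the smaller branch at most $\log s$ times, and at any first disagreement one of the two errors does so.
Among three aligned disagreements, two are therefore charged to the same error.
The distance between these two positions equals a relative shift of the experiment.
For random shifts, each error can be charged in only $O(\log s)$ experiments.
Weight three is essential here, since with weight two each error could take one charge.

\paragraph*{Step 3---Rotating.}
The qubits near the ends of the registers are left without partners and form a short seam.
We repeat the construction with the seam in $O(\log s)$ disjoint places.

\medskip
For larger $s$ we use deeper circuits.
Starting from any stabilizer group, we apply controlled Pauli gates that add a hash of the $X$ part of a small group of qubits to the error on the other qubits.
This separates most pairs of errors whose $X$ parts differ on that group.
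The remaining pairs experience only a phase kickback.
After a constant number of such rounds, first for $X$ parts and then for $Z$ parts, every pair has been tested in some round.
The arrangement resembles a Feistel network~\cite{LR}.

\section{Guarantees for arbitrary supports}\label{sec:guarantee}

\begin{theorem}[Number of experiments]\label{thm:count}
\leavevmode
\begin{enumerate}
\item[(a)] If $s\le2^n$, then $k^*(n,s)\ge2\lfloor\log s\rfloor+1$.
If $n\ge20s\log(2s)$, then $k^*(n,s)\le2\log s+4$.
\item[(b)] Fix $0<\delta<1/2$.
There is a constant $c$ such that, for all large $n$ and all $2\le s\le4^{\delta n}$, some $s$-robust design has at most $c(\log s)^c$ experiments.
An $s$-robust design with $n^{O(1)}$ experiments can be computed deterministically in time $n^{O(1)}$.
\item[(c)] Fix $1/2\le\delta<1$.
Then $k^*(n,\lfloor4^{\delta n}\rfloor)=2^{(2\delta-1)n+o(n)}$.
\end{enumerate}
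\end{theorem}

\begin{theorem}[Circuit depth]\label{thm:depth}
Let $2\le s\le2^n$.
\begin{enumerate}
\item[(a)] There is an absolute constant $c_0$ such that, if $n\ge c_0\log^4s$, some $s$-robust design consists of $O(\log^2s)$ experiments of depth two.
\item[(b)] If $n\ge6$ is even, every $s$-universal design of depth one has at least $\frac14s^{1/\log(3n)}$ experiments.
\item[(c)] If gates act only between neighbors on a fixed ring, every $s$-universal design of depth $d$ has at least $2^{-2d-1}\sqrt s$ experiments.
\end{enumerate}
\end{theorem}

\begin{theorem}[Recovery]\label{thm:recovery}
Take an $s$-robust design of size $k$, and add the all-$X$ and all-$Z$ experiments.
Let $p$ be any Pauli channel.
Suppose that for each experiment $L$ we are given, as a list of its nonzero entries, a distribution within $\xi$ of $\pi_Lp$ in the $1$-norm.
Then a deterministic algorithm finds a Pauli channel $\hat p$ with
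\[
\|\hat p-p\|_1\le20\,\tau_s(p)+24\,\xi,
\]
in time polynomial in $n$, $k$, $s$ and the size of the data.
\end{theorem}

All three theorems are proved in \S\ref{sec:proof}.

Theorem~\ref{thm:recovery} allows arbitrary errors in the data, including bias from state preparation and measurement, and requires no lower bound on the nonzero error rates.
With ideal preparation and measurement, the empirical distribution of $N$ shots has expected $1$-norm error at most $\sqrt{s/N}+2\tau_s(p)$.
By the bounded differences inequality, $O((s+\log(k/\gamma))/\epsilon^2)$ shots per experiment then give $\|\hat p-p\|_1=O(\tau_s(p)+\epsilon)$ with probability $1-\gamma$.

The upper bound in Theorem~\ref{thm:count}(a) concerns exact identification only.
The exponents in part (b) depend on $\delta$ and grow as $\delta$ approaches $1/2$.
The designs in Theorem~\ref{thm:count}(a) and Theorem~\ref{thm:depth}(a) are found by a random choice, made once and valid for all channels.

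The local designs of Ref.~\cite{HYF} use one layer of gates on consecutive pairs of qubits.
By Theorem~\ref{thm:depth}(c), for large $n$ any $O(n)$ such experiments confuse two channels of sparsity $O(n^2)$.
This is consistent with the results of that paper, which concern random supports and particular device data.

\section{Provable Designs}\label{sec:designs}

Both constructions treat different kinds of differences $a+a'$ by different arguments.
The following definition lets us combine them.

\begin{definition}
A list $F_1,\dots,F_k$ of sets of nonzero vectors is \emph{$(s,\eta)$-separating} if the following holds.
For every nonnegative weight function $\mu$ whose support $A$ has at most $s$ elements, there are sets $R_i\subseteq A$ with
\[
\frac1k\sum_i\mu(R_i)\le\eta\,\mu(A)
\]
such that $R_i$ contains $a$ or $a'$ whenever $a,a'\in A$ and $a+a'\in F_i$.
A list of subspaces is called separating if it is separating after zero is removed from each.
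\end{definition}

\begin{lemma}\label{lem:rules}
\leavevmode
\begin{enumerate}
\item[(i)] If $(F_i)$ is $(s,\eta)$-separating and $(F_i')$ is $(s,\eta')$-separating, then any sets $F_i''\subseteq F_i\cup F_i'$ form an $(s,\eta+\eta')$-separating list.
\item[(ii)] Being $(s,\eta)$-separating is preserved by concatenating lists, and by taking preimages under a linear map that does not depend on $i$.
\item[(iii)] Subspaces $K_i$ are $(s,\eta)$-separating if and only if every $A$ with $|A|\le s$ meets on average at least $(1-\eta)|A|$ bins of $K_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), use $R_i\cup R_i'$.
Concatenation follows by averaging.
For preimages, push $\mu$ forward and pull the sets $R_i$ back.

In (iii), the forward direction follows by taking $\mu$ to be the counting measure, since $A\setminus R_i$ has at most one point per bin.
For the converse, let $R_i$ contain all points of $A$ except one heaviest point in each bin.
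Put $A_t=\{a:\mu(a)>t\}$, and let $b_i(t)$ be the number of bins of $K_i$ that meet $A_t$.
Then $\mu(R_i)=\int_0^\infty(|A_t|-b_i(t))\,dt$, whose average is at most $\eta\int_0^\infty|A_t|\,dt=\eta\mu(A)$.
\end{proof}

In particular, a design is $s$-robust exactly when it is $(2s,1/16)$-separating.

\subsection{Two layers of gates}

\begin{proposition}\label{prop:two}
Fix $0<\eta<1$.
For $s\ge2$ and $n$ at least a sufficiently large constant times $\log^4s$, there is an $(s,\eta)$-separating design of $O(\log^2s)$ experiments of depth two.
\end{proposition}

We use the counting idea behind heavy-path decompositions~\cite{ST}.
Let $A\subseteq V$, and read some of the $2n$ bits in a fixed order.
Call a position \emph{light} for $a\in A$ if, among the elements of $A$ that agree with $a$ at all earlier positions, at most half agree with $a$ at this position.
Two facts follow at once.
\begin{enumerate}
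\item[(L1)] Each $a$ has at most $\log|A|$ light positions.
\item[(L2)] The first position at which $a,a'\in A$ differ is light for at least one of them.
\end{enumerate}
Tracking first nonzero positions under shifts is also the method by which Dvir and Shpilka construct dimension expanders~\cite{DS}.
Light positions let us apply it to arbitrary sets in place of subspaces.

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Put $w=\lceil\log s\rceil$, $k_0=\lceil360w/\eta\rceil$ and $g=\lceil2w/\eta\rceil$.
Lemma~\ref{lem:shifts} in \S\ref{sec:tail} provides $\Delta=O(w^3)$ and shifts $\sigma_{il}\in[\Delta]$, for $i\in[k_0]$ and $l\in[6]$, such that
\begin{equation}\label{eq:shifts}
\bigl|\{i:\sigma_{il}-\sigma_{il'}\in S-S'\}\bigr|<6w
\end{equation}
for all $l\ne l'$ and all $S,S'\subseteq\mathbb Z$ of size at most $w$.
We assume $n\ge g(12\Delta+5)$, a quantity that is $O(w^4)$.

\emph{The block.}
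Let
\[
\mathcal C=\{(x_1,x_2,x_3,\;x_2+x_3,\;x_1+x_3,\;x_1+x_2):x\in\F^3\}.
\]
This code has minimum weight three.
So does its dual code, which is $\mathcal C$ with the two halves exchanged.
The state $\sum_{c\in\mathcal C}|c\rangle$ is stabilized by the Paulis whose $X$ part is in $\mathcal C$ and whose $Z$ part is in the dual code.
It is prepared by Hadamards on the first three qubits, the CNOT layer $1\to5$, $2\to6$, $3\to4$, and the CNOT layer $1\to6$, $2\to4$, $3\to5$.

\emph{The experiments.}
Arrange the qubits $[n]$ on a ring and let $m=\lfloor n/6\rfloor$.
For $j\in[m]$ and $l\in[6]$, call qubit $6j+l$ \emph{position $j$ of register $l$}.
In experiment $L_i$, block $j\in[m-\Delta]$ consists of position $j+\sigma_{il}$ of each register $l$, and carries the stabilizer group above.
In each register, the qubits before the first block have stabilizer $Z$, and those after the last block have stabilizer $X$.
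The at most five qubits outside the registers also have stabilizer $X$.

The \emph{seam} $\Sigma$ consists of the first $\Delta$ and last $\Delta$ positions of every register, together with the qubits outside the registers.
It is an interval of the ring of length at most $12\Delta+5$.
Every other qubit belongs to a block in every experiment.

\emph{Differences not confined to the seam.}
We claim that the sets $L_i\setminus V_\Sigma$ are $(s,\eta/2)$-separating.
Fix $A$ with $|A|\le s$.
Let $S^X_l(a)$ be the set of light positions of $a$ when the $X$ bits of register $l$ alone are read in increasing order.
Define $S^Z_l(a)$ in the same way, reading the $Z$ bits in decreasing order.
Put $a$ in $R_i$ if
\[
\sigma_{il}-\sigma_{il'}\in S^P_l(a)-S^P_{l'}(a)
\quad\text{for some } l<l' \text{ and some } P\in\{X,Z\}.
\]
By (L1) and \eqref{eq:shifts}, each $a$ belongs to at most $2\cdot15\cdot6w\le\eta k_0/2$ of the sets $R_i$.
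This gives the required bound for every weight function on $A$.

Now let $a,a'\in A$ with $a+a'\in L_i\setminus V_\Sigma$.
Then $a+a'$ is nonzero on some block.
Suppose that its $X$ part is nonzero on some block, and let $j$ be the first such block.
The $X$ part there is a nonzero word of $\mathcal C$, so it is nonzero in at least three registers.
In each of these registers $l$, the $X$ bits of $a$ and $a'$ first differ at position $j+\sigma_{il}$.
Indeed, each earlier position either lies in an earlier block or has stabilizer $Z$.

By (L2), two of these three positions are light for the same error, say $a$.
Their difference is $\sigma_{il}-\sigma_{il'}$, so $a\in R_i$.
If instead the $Z$ part is nonzero on some block, we take the last such block and argue in the same way.
This uses the dual code and the fact that the qubits after the last block have stabilizer $X$.
The claim follows.

\emph{Differences confined to the seam.}
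Rotate the construction around the ring to obtain $g$ copies $(L_{t,i})_i$ with disjoint seams $\Sigma_t$.
Read all $2n$ bits in any fixed order, and put $a\in A$ in $R_t$ if it has a light bit on a qubit of $\Sigma_t$.
By (L1), each $a$ lies in at most $w\le\eta g/2$ of these sets.
By (L2), $R_t$ contains one of any two distinct errors of $A$ that differ only on $\Sigma_t$.
Hence the subspaces $V_{\Sigma_t}$ are $(s,\eta/2)$-separating.

Since $L_{t,i}\subseteq(L_{t,i}\setminus V_{\Sigma_t})\cup V_{\Sigma_t}$, Lemma~\ref{lem:rules} shows that the $gk_0=O(w^2)$ experiments $L_{t,i}$ are $(s,\eta)$-separating.
\end{proof}

\begin{remark}\label{rem:ancilla}
Every gate above spans a distance $O(\log^3s)$ on the ring.
If $O(\log^3s)$ noiseless ancillas are available, each qubit outside the blocks can instead be prepared and measured as half of a Bell pair.
Errors in the same bin then agree on those qubits, so the charging argument covers all differences.
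No rotation is needed, and $O(\log s)$ experiments suffice.
\end{remark}

\subsection{Commuting hash functions at every sparsity}

The next result applies to any subspace.
Symplectic maps take experiments to experiments, so it yields a design whenever $K$ is an experiment.

\begin{proposition}\label{prop:hash}
Fix $\epsilon,\eta>0$ and let $n$ be sufficiently large.
Let $s\ge2$, and let $K\subseteq V$ be a subspace of codimension at least $\log s+\epsilon n$.
In deterministic time $n^{O(1)}$ one can compute $n^{O(1)}$ symplectic maps $T_{\mathbf y}$ such that the subspaces $T_{\mathbf y}^{-1}K$ are $(s,\eta)$-separating.
\end{proposition}

We first fix the parameters.
Let $r=\lceil8/\epsilon\rceil$, and divide the qubits into $r$ groups of size at most $b=\lceil n/r\rceil$.
Take the maps $h_y:\F^{2n}\to\F^m$, $y\in[D]$, of Lemma~\ref{lem:guv} with $\kappa=\lceil\log s\rceil$, $\alpha=\epsilon/8$ and error $\eta'=\eta/(2r)$.
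Their kernels are $(s,\eta')$-separating.
Put $m'=m+\lceil\log D\rceil$.
We have $m'\le\log s+\epsilon n/4+O(\log n)$ and $2b\le\epsilon n/4+2$, so for large $n$
\begin{equation}\label{eq:room}
m'+2b+2r\log D\le\operatorname{codim}K.
\end{equation}

\begin{lemma}\label{lem:avoid}
Given at most $M$ subspaces of $\F^N$ of dimension at most $d$, and an integer $e\ge0$ with $d+e+\log M\le N$, one can find in time polynomial in $M$ and $N$ an $e$-dimensional subspace meeting each of them only in zero.
\end{lemma}

\begin{proof}
Suppose that $E$ meets each given subspace $U$ only in zero and $\dim E<e$.
The spaces $U+E$ have total size at most $M2^{d+e-1}<2^N$, so we can extend $E$ by a vector outside all of them.
To find that vector, fix its bits one at a time while keeping below one the expected number of these spaces containing a random completion.
Each expectation is computed by Gaussian elimination.
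\end{proof}

For one of the groups $B$, write a Pauli as $(x,z,v)$.
Here $x,z\in\F^B$ are its $X$ and $Z$ parts on $B$, and $v\in V_{\bar B}$ is its restriction to the other qubits.

\begin{lemma}[One round]\label{lem:round}
Let $\mathcal K$ be a list of at most $D^{2r}$ subspaces of $V$, each of the same dimension as $K$.
One can compute in time $n^{O(1)}$ symplectic maps $T_y$, $y\in[D]$, with two properties.
\begin{enumerate}
\item[(i)] If $x=0$, then $T_y(x,z,v)$ differs from $(x,z,v)$ only in $z$.
\item[(ii)] For every $K'\in\mathcal K$, the sets
\[
F_y=\{(x,z,v):x\ne0,\ T_y(x,z,v)\in K'\}
\]
are $(s,\eta')$-separating.
\end{enumerate}
The same holds with the roles of $X$ and $Z$ exchanged.
\end{lemma}

\begin{proof}
We begin by putting the hash functions into a convenient form.
Restrict all $h_y$ to one subspace of dimension $|B|+m'$, which is at most $2n$ by \eqref{eq:room}.
Their row spaces have dimension at most $m$.
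By Lemma~\ref{lem:avoid}, some $|B|$-dimensional space of linear functionals meets all these row spaces only in zero.
Choose coordinates $\F^B\oplus\F^{m'}$ in which the first $|B|$ coordinates span that space.

No nonzero functional of these first coordinates vanishes on $\ker h_y$, so $\ker h_y$ projects onto $\F^B$.
It therefore contains the graph of a linear map $M_y:\F^B\to\F^{m'}$.
By Lemma~\ref{lem:rules}, the sets
\[
G_y=\{(x,M_yx):x\ne0\}
\]
are $(s,\eta')$-separating.

For $K'\in\mathcal K$, let $\bar K'$ be its projection to $V_{\bar B}$.
We have $\dim\bar K'\le\dim K$ and $\dim V_{\bar B}\ge2n-2b$.
By \eqref{eq:room} and Lemma~\ref{lem:avoid}, there is a single linear injection $J:\F^{m'}\to V_{\bar B}$ whose image meets every $\bar K'$ only in zero.

A Pauli $u\in V_{\bar B}$ controlled on the qubit $j\in B$ acts by the symplectic map
\[
(x,z,v)\longmapsto\bigl(x,\ z+\ip uv e_j,\ v+x_ju\bigr),
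\]
where $e_j$ is the $j$th unit vector.
Let $T_y$ be the product of these maps over $j\in B$, in any order, with $u=JM_ye_j$ for qubit $j$.
Then
\[
T_y(x,z,v)=(x,\ z',\ v+JM_yx)
\]
for some $z'$, which proves (i).

For (ii), fix $K'$.
By the choice of $J$, there is a linear map $\rho:V_{\bar B}\to\F^{m'}$ that vanishes on $\bar K'$ and for which $\rho J$ is the identity.
If $T_y(x,z,v)\in K'$, then $v+JM_yx\in\bar K'$, and hence $\rho v=M_yx$.
Thus $F_y$ lies in the preimage of $G_y$ under $(x,z,v)\mapsto(x,\rho v)$.
This map does not depend on $y$, so Lemma~\ref{lem:rules} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hash}]
We use $2r$ rounds, each with its own index $y_j\in[D]$.
For $1\le j\le r$, the \emph{control string} of round $j$ is the $X$ part on the $j$th group, and that of round $r+j$ is the $Z$ part on the $j$th group.

Construct the rounds in reverse order.
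Write $T_j$ for the map of round $j$, suppressing its dependence on $y_j$.
Once the later rounds are defined, obtain round $j$ from Lemma~\ref{lem:round} with the list of all subspaces
\[
K_j=(T_{2r}\cdots T_{j+1})^{-1}K,
\]
as $y_{j+1},\dots,y_{2r}$ vary.
Set $T_{\mathbf y}=T_{2r}\cdots T_1$.
There are $D^{2r}=n^{O(1)}$ such maps.

Fix $\mathbf y$ and a nonzero $a\in V$, and put $a^{(0)}=a$ and $a^{(j)}=T_ja^{(j-1)}$.
We claim that in some round $j$ the control string of $a^{(j-1)}$ is nonzero.
Suppose otherwise.
By Lemma~\ref{lem:round}(i), the first $r$ rounds leave the whole $X$ part unchanged.
It vanishes on each group in turn, so $a^{(r)}$ has zero $X$ part.
Likewise, the last $r$ rounds leave the $Z$ part of $a^{(r)}$ unchanged, and it too vanishes on each group.
Then $a^{(r)}=0$, which is impossible because the maps are invertible.

Since $T_{\mathbf y}a\in K$ is equivalent to $a^{(j)}\in K_j$, the set $T_{\mathbf y}^{-1}K\setminus\{0\}$ is contained in the union over $j$ of
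\[
F_{j,\mathbf y}=(T_{j-1}\cdots T_1)^{-1}
\bigl\{a':a'\text{ has nonzero control string for round }j,\ T_ja'\in K_j\bigr\}.
\]
Fix $j$ and all indices except $y_j$.
This fixes both $K_j$ and $T_{j-1}\cdots T_1$.
By Lemmas~\ref{lem:round}(ii) and~\ref{lem:rules}(ii), the sets $F_{j,\mathbf y}$ are $(s,\eta')$-separating as $y_j$ varies.
By concatenation they remain so as all of $\mathbf y$ varies.
Lemma~\ref{lem:rules}(i) now gives a total error of $2r\eta'=\eta$.
\end{proof}

\begin{remark}
Take $K$ to be the normalizer of a stabilizer code with $q$ generators, where $\log s+\epsilon n\le q\le n$.
We obtain an explicit list of polynomially many $[[n,n-q]]$ codes.
For every Pauli channel $p$, decoding to the most likely error with the observed syndrome fails with probability at most $\eta+\tau_s(p)$, on average over the list.
This is a quantum counterpart of the classical code ensembles of Ref.~\cite{Che}.
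\end{remark}

\subsection{Stability under noise}

For $f:V\to\mathbb R$, write $\|f\|_*=\frac1k\sum_i\|\pi_if\|_1$.
The next lemma adapts the expander argument of Berinde \emph{et al.}~\cite{BGIKS}.

\begin{lemma}\label{lem:stable}
For an $s$-robust design and any two Pauli channels $p$ and $\hat p$,
\[
\|\hat p-p\|_1\le4\|\hat p-p\|_*+4\tau_s(p).
\]
\end{lemma}

\begin{proof}
Let $f=\hat p-p$ and $\eta=1/16$.
Order $V$ by decreasing $|f|$, and cut it into consecutive sets $S_0,S_1,\dots$ of size $s$, the last possibly smaller.
In each bin of $L_i$ that meets $S_0$, call the first element its leader.
Let $N_{ij}$ be the set of elements of $S_j$ that lie in these bins and are not leaders.
Writing $f_S$ for the restriction of $f$ to $S$, the triangle inequality gives
\[
\|\pi_if\|_1\ge\|f_{S_0}\|_1-2\|f_{N_{i0}}\|_1-\sum_{j\ge1}\|f_{N_{ij}}\|_1.
\]
The separating property for the weights $|f_{S_0}|$ bounds the average of $\|f_{N_{i0}}\|_1$ by $\eta\|f_{S_0}\|_1$, because leaders are heaviest in their bins.
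For $j\ge1$, the same property for the counting measure on $S_0\cup S_j$ bounds the average of $|N_{ij}|$ by $2\eta s$.
Each entry of $f$ on $S_j$ has magnitude at most $\|f_{S_{j-1}}\|_1/s$.
Averaging over $i$ therefore gives
\[
\|f\|_*\ge\|f_{S_0}\|_1-4\eta\|f\|_1.
\]
Since $p$ and $\hat p$ are probability distributions,
\[
\|f\|_1=2\sum_a\max(p_a-\hat p_a,0)\le2\|f_{S_0}\|_1+2\tau_s(p).
\]
Together these give $\|f\|_1\le2\|f\|_*+\frac12\|f\|_1+2\tau_s(p)$.
\end{proof}

The channel $\hat p$ need not be sparse.
Exact data from an $s$-robust design thus single out an $s$-sparse channel among \emph{all} Pauli channels.

\section{Indistinguishable Channels}\label{sec:lower}

Most of our lower bounds use a binary version of the cube construction of discrete tomography; see Refs.~\cite{MPS,HS}.

\begin{lemma}\label{lem:halves}
Let $W\subseteq V$ be a subspace with $|W|\le2s$.
Suppose that some $u\in V$ anticommutes with an element of $W\cap L_i$ for every $i$.
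Then the design is not $s$-universal.
Consequently, an $s$-universal design with $\dim(W\cap L_i)\ge t$ for all $i$ has at least $2^t$ experiments.
\end{lemma}

\begin{proof}
Take the uniform distributions on the two halves of $W$ defined by $\ip ua=0$ and $\ip ua=1$.
Both are $s$-sparse.
Translation by the given element of $W\cap L_i$ exchanges them and fixes every bin of $L_i$, so their data agree.
For the last statement, a uniformly random $u$ commutes with all of $W\cap L_i$ with probability at most $2^{-t}$.
A suitable $u$ therefore exists if $k<2^t$.
\end{proof}

The two channels in this proof have disjoint supports, so even a coarse estimate is impossible.
Spending one dimension of $W$ per experiment would lead to a bound of about $\log s$.
The symplectic structure lets one dimension defeat two experiments.

\begin{lemma}\label{lem:pairs}
If $1\le r\le n$, no design of at most $2r$ experiments is $2^r$-universal.
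\end{lemma}

\begin{proof}
Repeating experiments if necessary, arrange them in pairs $L_j,L_j'$ for $1\le j\le r$.
The function $Q(a)=a_x\cdot a_z$ satisfies
\begin{equation}\label{eq:quad}
Q(a+a')=Q(a)+Q(a')+\ip a{a'}.
\end{equation}
Its restrictions to $L_j$ and $L_j'$ are thus linear.
They agree on the intersection, so they have a common linear extension $\phi_j$ to $V$.
Then $Q_j=Q+\phi_j$ vanishes on $L_j\cup L_j'$ and also satisfies \eqref{eq:quad}.

The subspace on which $\phi_1=\dots=\phi_r$ has dimension at least $2n-r+1>n$.
It therefore contains two anticommuting elements, and by \eqref{eq:quad} the function $Q_1$ cannot vanish on all of it.
Hence there is a $u$ with $Q_j(u)=1$ for every $j$.

If some element of $L_j\cap L_j'$ anticommutes with $u$, call it $v_j$.
Otherwise $u\in(L_j\cap L_j')^\perp=L_j+L_j'$, and we write $u=v_j+v_j'$ with $v_j\in L_j$ and $v_j'\in L_j'$.
In that case
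\[
\ip u{v_j}=\ip u{v_j'}=\ip{v_j}{v_j'}=Q_j(u)=1.
\]
In both cases, $W=\operatorname{span}(u,v_1,\dots,v_r)$ contains elements of $L_j$ and of $L_j'$ that anticommute with $u$.
Since $|W|\le2^{r+1}$, Lemma~\ref{lem:halves} applies.
\end{proof}

\section{Proof of Main Theorems}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
(a) The lower bound is trivial for $s=1$, and otherwise follows from Lemma~\ref{lem:pairs} with $r=\lfloor\log s\rfloor$.

For the upper bound, let $k=\lfloor2\log s\rfloor+4$ and $\beta=2+1/\log(2s)$.
Lemma~\ref{lem:random} in \S\ref{sec:tail} gives $k$ experiments with $\sum_i\dim(U\cap L_i)\le\beta\dim U$ whenever $\dim U\le2s$.
Suppose that two distinct $s$-sparse channels have the same data.
Let $A$ be the support of their difference, and let $Y$ be uniform on $A$.
Every bin that meets $A$ contains at least two of its points, so $H(Y\bmod L_i)\le H(Y)-1$.

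The span of $A$ has dimension at most $2s$.
Lemma~\ref{lem:bl} applies to the quotient maps on this span with $\theta=k-\beta$, and gives
\[
(k-\beta)H(Y)\le\sum_iH(Y\bmod L_i)\le kH(Y)-k.
\]
Thus $k\le\beta\log(2s)=2\log s+3$, contrary to the choice of $k$.

(b) Apply Proposition~\ref{prop:hash} to the all-$Z$ experiment, with sparsity $2s$, $\eta=1/16$ and $\epsilon=1/2-\delta$.
The codimension is $n$, which exceeds $\log(2s)+\epsilon n$ for large $n$.
This computes an $s$-robust design with $n^{O(1)}$ experiments.

Let $c_0$ be large enough that Proposition~\ref{prop:two} applies with sparsity $2s$ and $\eta=1/16$ whenever $n\ge c_0\log^4s$.
In that case it gives $O(\log^2s)$ experiments.
In the remaining case $n<c_0\log^4s$, the bound $n^{O(1)}$ is already at most $c(\log s)^c$.

(c) Let $s=\lfloor4^{\delta n}\rfloor$.
A subspace $W$ of dimension $\lfloor\log s\rfloor+1$ meets every experiment in dimension at least $\dim W-n$.
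Lemma~\ref{lem:halves} gives $k^*(n,s)\ge s/2^n$.

For the upper bound, fix $0<\epsilon<2-2\delta$ and put $t=\lceil\log(2s)+\epsilon n\rceil-n$.
For large $n$ we have $1\le t\le n$.
Apply Proposition~\ref{prop:hash}, with sparsity $2s$ and $\eta=1/16$, to a commuting subspace of dimension $n-t$.
We obtain $n^{O(1)}$ commuting subspaces $K'$.
Every nonempty set of at most $2s$ Paulis has a singleton bin for one of them, so the vectors $\pi_{K'}p$ determine an $s$-sparse $p$.

Each $K'^\perp/K'$ is the Pauli space of $t$ qubits, which is a union of $2^t+1$ maximal commuting subspaces.
Their preimages are $2^t+1$ experiments that cover $K'^\perp$ and so determine $\pi_{K'}p$.
Hence $k^*(n,s)\le n^{O(1)}2^{(2\delta-1+\epsilon)n}$ for every sufficiently small fixed $\epsilon>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
(a) This is Proposition~\ref{prop:two} with sparsity $2s$ and $\eta=1/16$.

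(b) Let $t=\lfloor\log s/\log(3n)\rfloor$, so that $t\le n/4$.
There are $3^t\binom nt\le s$ Paulis of weight $t$.
A depth-one experiment is a product over $n/2$ pairs of qubits, after any idle qubits are paired arbitrarily.
Each pair has three nontrivial syndromes.
The Paulis of weight $t$ therefore occupy at most
\[
\sum_{j\le t}3^j\binom{n/2}j\le2\cdot3^t\binom{n/2}t\le2^{1-t}\,3^t\binom nt
\]
bins.
If $k<2^{t-1}$, the linear system $\pi_if=0$, for $f$ supported on these Paulis, has fewer equations than unknowns.
A nonzero solution has total sum zero.
Its positive and negative parts, once normalized, are distinct $s$-sparse channels with the same data.
Thus $k\ge2^{t-1}\ge\frac14s^{1/\log(3n)}$.

(c) Let $B$ be an interval of $\ell=\lfloor\frac12\log s\rfloor$ qubits and let $W=V_B$, so that $|W|\le s$.
A depth-$d$ circuit maps $Z_j$ to a Pauli supported within distance $d$ of $j$.
At least $\ell-2d$ independent generators of each experiment therefore lie in $W$.
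Lemma~\ref{lem:halves} gives $k\ge2^{\ell-2d}\ge2^{-2d-1}\sqrt s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
Write $\tau=\tau_s(p)$, and let $\tilde p_i$ be the estimate of $\pi_ip$.
The two added experiments estimate the marginal distributions of $a_x$ and $a_z$.
Let $\Gamma_x$ and $\Gamma_z$ each consist of $s$ strings with the largest estimated probabilities, and put $\Gamma=\Gamma_x\times\Gamma_z$.
The algorithm returns a distribution $\hat p$ on $\Gamma$ that minimizes
\[
\frac1k\sum_i\|\pi_i\hat p-\tilde p_i\|_1.
\]
This is a linear program with $s^2$ unknown error rates and at most $ks^2$ terms that depend on them, which gives the running time.

Each true marginal has $s$ strings carrying probability at least $1-\tau$.
Selecting by the estimated probabilities loses at most a further $\xi$.
Hence $p$ has mass at most $2(\tau+\xi)$ outside $\Gamma$.
Moving that mass into $\Gamma$ gives a feasible distribution within $4(\tau+\xi)$ of $p$.
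The optimal value is therefore at most $4\tau+5\xi$, so $\|\hat p-p\|_*\le4\tau+6\xi$.
Lemma~\ref{lem:stable} now gives $\|\hat p-p\|_1\le20\tau+24\xi$.
\end{proof}

\section{Tail bounds}\label{sec:tail}

It remains to justify the two random choices used above.

\begin{lemma}[Random shifts]\label{lem:shifts}
Fix $0<\eta<1$.
For every integer $w\ge1$ and $k_0=\lceil360w/\eta\rceil$, there are $\Delta=O(w^3)$ and shifts $\sigma_{il}\in[\Delta]$ satisfying \eqref{eq:shifts}.
\end{lemma}

\begin{proof}
Choose all shifts independently and uniformly.
By symmetry it suffices to consider $l<l'$.
Fix such a pair and put $d_i=\sigma_{il}-\sigma_{il'}$.
The $d_i$ are independent, and each takes any given value with probability at most $1/\Delta$.

Suppose that \eqref{eq:shifts} fails.
Numbering the elements of $S$ and $S'$, we obtain a set $I$ of $6w$ indices and pairs $(u_i,v_i)\in[w]^2$ such that the equations
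\[
x_{u_i}-y_{v_i}=d_i,\qquad i\in I,
\]
have an integer solution.
Fix $I$ and the pairs, and regard the equations as the edges of a bipartite multigraph on $2w$ vertices.
A spanning forest has fewer than $2w$ edges.
If the system is solvable, the values $d_i$ on the forest determine those on all the other edges, of which there are at least $4w$.
The system is therefore solvable with probability at most $\Delta^{-4w}$.

The total failure probability is at most
\[
15\binom{k_0}{6w}w^{12w}\Delta^{-4w}
\le15\left[\Bigl(\frac{\mathrm ek_0}{6w}\Bigr)^6\frac{w^{12}}{\Delta^4}\right]^w.
\]
Since $k_0/w$ is bounded, this is less than one when $\Delta$ is a large enough constant times $w^3$.
\end{proof}

\begin{lemma}[Random stabilizer groups]\label{lem:random}
Let $n\ge20s\log(2s)$, $k=\lfloor2\log s\rfloor+4$ and $\beta=2+1/\log(2s)$.
With probability at least $2/3$, independent uniformly random experiments $L_1,\dots,L_k$ satisfy $\sum_i\dim(U\cap L_i)\le\beta\dim U$ for every subspace $U$ of dimension at most $2s$.
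\end{lemma}

\begin{proof}
Condition a random experiment $L$ on containing a commuting subspace $E$ of dimension $j<2s$.
Then $L/E$ is a uniformly random experiment in $E^\perp/E$, the Pauli space of $n-j$ qubits.
A given vector outside $E$ therefore lies in $L$ with probability either zero or $1/(2^{n-j}+1)\le2^{-(n-2s)}$.

Suppose that the inequality fails for some $U$ of dimension $w$, where $1\le w\le2s$, and put $e=\lfloor\beta w\rfloor+1$.
Then there are $e$ pairs $(i,v)$ with $v\in U\cap L_i$, such that the vectors paired with any one index are linearly independent.
There are at most $2^{2nw}$ choices of $U$.
For each there are at most $(k2^w)^e\le2^{4se}$ choices of the pairs, because $k\le4s\le2^{2s}$.
For a fixed choice, all $e$ memberships hold with probability at most $2^{-e(n-2s)}$.

Using $e>\beta w$ and $\beta\le3$, the failure probability in dimension $w$ is at most
\[
2^{2nw-e(n-6s)}\le2^{w(18s-n/\log(2s))}\le4^{-w}.
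\]
The sum over $w\ge1$ is at most $1/3$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For every fixed $\delta<1/2$, one list of $(\log s)^{O(1)}$ stabilizer experiments determines all Pauli channels of sparsity $s\le4^{\delta n}$, stably and with efficient classical processing.
The random-support assumption of Ref.~\cite{HYF} can therefore be dropped throughout that paper's sparsity regime, at the price of polynomially many experiments.
For $\delta>1/2$ no polynomial list exists.
When $\log s$ is at most a small constant times $n^{1/4}$, two layers of CNOT gates are enough, and one layer is in general not enough.

The main question left open is the exact growth of $k^*(n,s)$ when $s$ is much larger than $n$.
Even for $s=n^2$, our bounds are $\Omega(\log s)$ and $O(\log^2s)$.
By Remark~\ref{rem:ancilla}, a few ancillas remove the extra logarithm.
We do not know whether it can be removed without them.

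A second question is how the required depth grows as $\log s$ increases from $n^{1/4}$ to a constant fraction of $n$.
Proposition~\ref{prop:hash} covers this range, but we have not controlled the depth of its circuits.

Finally, the constants in our two-layer design come from a crude union bound.
A numerical search over the shifts, or over other six-qubit blocks, might give much smaller certified designs for devices of realistic size.

\end{document}
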